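# Secret Sharing and Prescribed Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perfect secret sharing schemes make it possible to prescribe who knows what, provided that each coalition is to learn a fixed part of the secret. We ask how far this extends to noisy knowledge. Each coalition of $n$ participants is assigned a finite channel from the secret, monotonically in the Blackwell order. A scheme must let every coalition simulate its channel, and its leakage is the largest factor by which a coalition's mutual information with the secret exceeds the assigned amount. If one scheme has to work for all distributions of the secret, then the optimal leakage for the worst assignment is $(2+o(1))\,2^n/n$. If the scheme may depend on the distribution, it lies between $\Omega(2^{n/2}/\sqrt n)$ and $2^{n/2}$. The bounds allow shares of any size, and the lower bounds use secret alphabets that grow with $n$.

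*Keywords:* secret sharing, Blackwell order, information decomposition, graph covers. *MSC:* 94A17, 94A62.

## 1. Introduction

The partial information framework of Williams and Beer [1] sorts the information that $X_1,\dots,X_n$ carry about a target $S$ according to the coalitions that possess it. Rauh [2] observed that secret sharing provides systems in which this classification can be dictated in advance. Every access structure has a perfect scheme [3], and independent combinations of such schemes realize arbitrary nonnegative partial information terms, for any measure with the combined secret sharing property [2, Proposition 1]. In these systems, the only constraint on who knows what is that larger coalitions know more. Does this remain true, at least approximately, when knowledge is noisy?

In general, what a coalition $A$ knows about $S$ is described by the channel from $S$ to $X_A=(X_i)_{i\in A}$. These channels increase with $A$ in the Blackwell order [4]. So the natural extension of Rauh's construction starts from an increasing family of channels and looks for shares that produce it.

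Earlier work settles two related questions. First, if only one number is prescribed for each coalition, then monotonicity suffices. This is known for the number of remaining candidates for the secret [5] and for the fraction of its entropy that is revealed [6]. Second, an increasing family of channels need not be realizable exactly. Brooks, Frankel and Kamenica [7] showed that all such families on a given poset can be realized by nested signals if and only if the undirected Hasse diagram is a forest. Fill and Machida [8] studied the analogous question for stochastically ordered distributions. These obstructions are qualitative. They leave open whether each coalition can be given its channel at the cost of, say, doubling its information.

Theorem 1 determines this cost. If the guarantee is to hold for every distribution of the secret, as it does for perfect schemes, then the optimal factor in the worst case is $(2+o(1))\,2^n/n$. Thus the naive scheme, which samples all channels independently and has factor at most $2^n$, can be improved by a factor of $n/2$, and asymptotically by no more. If the distribution is known, the optimal worst-case factor drops to $2^{n/2}$, up to a factor $O(\sqrt n)$. I am not aware of earlier lower bounds on either quantity that grow with $n$.

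Section 2 introduces the model and states the theorem. Section 3 constructs schemes, and Section 4 gives examples that prove the lower bounds. Section 5 discusses the consequences for information decompositions. The appendix derives a lemma on graph covers from a theorem of Herwig and Lascar [9].

## 2. Knowledge structures

All alphabets are finite, logarithms are binary, and $[n]=\{1,\dots,n\}$. A channel $\kappa$ is a *garbling* of $\kappa'$ if it arises from $\kappa'$ by random processing of the output, without access to the input. Two channels are *equivalent* if each is a garbling of the other.

**Definition 1.** A *knowledge structure* is a family of channels $(\kappa_A)_{A\subseteq[n]}$ with a common input $S$, such that $\kappa_\emptyset$ is constant and $\kappa_A$ is a garbling of $\kappa_B$ whenever $A\subseteq B$. The output of $\kappa_A$ is denoted by $Y_A$.

A *scheme* for this structure is a channel from $S$ to $(X_1,\dots,X_n)$ such that each $\kappa_A$ is a garbling of $S\to X_A$. The scheme is *perfect* if these two channels are equivalent for all $A$.

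A *coupling* is a channel from $S$ to $(Y_A)_{A\subseteq[n]}$ with marginals $\kappa_A$. Write $Y_{\subseteq B}=(Y_A)_{A\subseteq B}$. The next lemma allows us to work with couplings in place of schemes.

**Lemma 1.** *Every scheme yields a coupling in which $Y_{\subseteq B}$ is a garbling of $X_B$ for all $B$. Every coupling yields a scheme in which $X_B$ is equivalent to $Y_{\subseteq B}$ for all $B$.*

*Proof.* Given a scheme, compute each $Y_A$ from $X_A$ with independent randomness.

Conversely, identify the alphabet of $Y_A$ with a cyclic group. As in [3], split $Y_A$ into $|A|$ uniformly random summands, independently for each $A\neq\emptyset$, and give one summand to each member of $A$. Then $B$ holds a random splitting of each $Y_A$ with $A\subseteq B$. Its remaining summands are independent uniform noise. ∎

**Example 1.** If each $Y_A$ is a function of $S$, then $Y_{\subseteq B}$ is a function of $Y_B$, and Lemma 1 gives a perfect scheme. This includes the combinations of [2], where $S=(S_1,\dots,S_l)$ and $Y_A$ lists the secrets for which $A$ is authorized.

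**Example 2.** Let $S=(S_1,S_2,S_3)$ consist of three bits. Participant $i$ is to receive $S_i$ with probability $1/2$, and an erasure otherwise. The pair $\{i,j\}$ is to receive $(i,S_i)$ or $(j,S_j)$, each with probability $1/2$. All three together are to receive $S$.

This is a knowledge structure. Three events of probability $1/2$ cannot be pairwise disjoint, so in every scheme some pair learns both of its bits with positive probability. No garbling of $\kappa_{\{i,j\}}$ does this, so there is no perfect scheme.

**Definition 2.** For a given distribution of $S$, called the *prior*, a scheme has *leakage* at most $\lambda$ if
$$I(S;X_A)\le\lambda\, I(S;Y_A)\qquad\text{for all }A\subseteq[n].$$
It has *uniform leakage* at most $\lambda$ if this holds for every prior.

Let $\lambda_n$ be the infimum of all $\lambda$ such that every knowledge structure on $[n]$ has a scheme with uniform leakage at most $\lambda$. Let $\mu_n$ be the infimum of all $\lambda$ such that every knowledge structure on $[n]$, with any given prior of full support, has a scheme with leakage at most $\lambda$.

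Conditioning on a function $U$ of $S$ only changes the prior. Hence uniform leakage at most $\lambda$ implies
$$I(S;X_A\mid U)\le\lambda\, I(S;Y_A\mid U).\tag{1}$$
This parallels [2, Definition 4], where each secret must stay hidden even when the others are known.

**Theorem 1.**

(a) *As $n\to\infty$,*
$$\lambda_n=(2+o(1))\,\frac{2^n}{n}.$$

(b) *For $n\ge4$,*
$$\frac14\binom{\lfloor n/2\rfloor}{\lfloor n/4\rfloor}\le\mu_n\le2^{n/2}.$$

The left side in (b) is of order $2^{n/2}/\sqrt n$. Part (a) follows from Proposition 1, Lemma 2 and Proposition 3. Part (b) follows from Propositions 2 and 4.

## 3. Schemes with bounded leakage

One sample of a channel can serve several smaller coalitions, if this does not create correlations that reveal too much.

**Definition 3.** A *deletion tree* is a rooted tree whose nodes are subsets of $[n]$, such that each child arises from its parent by deleting one element, and no element is deleted on two different edges. Let $\tau_n$ be the least number of deletion trees that cover all subsets of $[n]$.

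**Proposition 1.** *Every knowledge structure has a scheme in which each $X_B$ is a garbling of $\tau_n$ conditionally independent outputs of $\kappa_B$. In particular, $\lambda_n\le\tau_n$.*

*Proof.* For each tree of an optimal cover, independently given $S$, sample the channel of the root and garble it along the edges. Take $Y_A$ from one tree that contains $A$.

Fix $B$ and a tree. Since no element is deleted twice, the last common ancestor of two nodes is their union. So the nodes contained in $B$, if there are any, are exactly some node $C\subseteq B$ and its descendants. Their joint output is a garbling of $\kappa_C$, and hence of $\kappa_B$.

Now apply Lemma 1. The last claim holds because mutual information is subadditive over conditionally independent observations. ∎

Covers by trees of depth one correspond to the asymmetric covering codes of Cooper, Ellis and Kahng [10], whose optimal size is $\Theta(2^n/n)$. Trees of depth two allow us to obtain the constant 2.

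**Lemma 2.** $\tau_n\le(2+o(1))\,2^n/n$.

*Proof.* Fix $0<\delta<1/2$. Partition $[n]$ into $J$ and $J'$ with $|J|=h=\lceil\sqrt n\rceil$, and put
$$d=\frac{(1+\delta)h}{2}+1,\qquad p=\frac{4(1+\delta)d}{(1-\delta)^2h(n-h)}=\frac{2(1+\delta)^2+o(1)}{(1-\delta)^2\,n}.$$
Declare each subset of $[n]$ a *root*, independently with probability $p$.

Call $A$ *balanced* if it contains at most a fraction $(1+\delta)/2$ of each of $J$ and $J'$. Call $A$ *good* if it is balanced and $A\cup\{i,j\}$ is a root for at least $d$ pairs $(i,j)\in(J\setminus A)\times(J'\setminus A)$. For balanced $A$, the number of such pairs is binomial with mean at least $(1+\delta)d$. By Chernoff bounds, the expected number of sets that are not good is $2^ne^{-\Omega_\delta(\sqrt n)}$.

A *slot* is a pair $(R,j)$, where $R$ is a root and $j\in R\cap J'$. Join a good set $A$ to this slot if $A=R\setminus\{i,j\}$ for some $i\in R\cap J$. Every good set has at least $d$ neighbours. A slot with a neighbour satisfies $|R\cap J|\le d$, so it has at most $d$ neighbours. By Hall's theorem, the good sets can be matched to distinct slots.

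Give each root $R$ the children $R\setminus\{i\}$ for $i\in R\cap J$. If $A=R\setminus\{i,j\}$ is matched to $(R,j)$, attach it below $R\setminus\{i\}$. This gives a deletion tree for each root. Cover the sets that are not good by one-node trees. The expected number of trees is at most $p2^n+o(2^n/n)$. Finally, let $\delta\to0$. ∎

When the prior is known, it suffices to control the amount of information that a coalition receives, and samples can be reused more freely. The following proof uses exponential clocks, a standard device in correlated sampling.

**Proposition 2.** $\mu_n\le2^{n/2}$.

*Proof.* Put $c(A)=I(S;Y_A)$ and $\mathcal P=\{A:c(A)>0\}$. The outputs $Y_A$ with $A\notin\mathcal P$ are independent of $S$ and can be generated separately. Since $\mathcal P$ is closed under supersets, coalitions outside $\mathcal P$ then learn nothing.

Let $\alpha:\mathcal P\to\mathcal P$ satisfy $\alpha(A)\supseteq A$. Sample all channels independently given $S$, and obtain $Y_A$ by garbling the sample of $\kappa_{\alpha(A)}$. Then $I(S;Y_{\subseteq B})\le c_\alpha(B)$, where $c_\alpha(B)$ is the sum of $c(B')$ over the distinct sets $B'=\alpha(A)$ with $A\in\mathcal P$, $A\subseteq B$.

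Mixtures of couplings are couplings, and mutual information is convex in the channel. So by the minimax theorem it suffices to find, for each probability vector $\theta$ on $\mathcal P$, a random $\alpha$ with
$$\mathbb E\sum_{B\in\mathcal P}\theta(B)\frac{c_\alpha(B)}{c(B)}\le2^{n/2}.\tag{2}$$
By continuity we may assume that $\theta>0$.

Give each $B\in\mathcal P$ an independent exponential clock of rate $\rho(B)=\theta(B)/c(B)^2$. Let $\alpha(A)$ be the superset of $A$ whose clock rings first. Write $\bar\rho(D)$ for the total rate of the supersets of $D$ in $\mathcal P$.

If $B'=\alpha(A)$ for some $A\subseteq B$, then $B'$ rings first among the supersets of $B\cap B'$. This has probability $\rho(B')/\bar\rho(B\cap B')$. Since $\theta/c=c\rho=\sqrt{\theta\rho}$, the left side of (2) is at most
$$\sum_{D\subseteq[n]}\frac1{\bar\rho(D)}\sum_{B\cap B'=D}\sqrt{\rho(B)\rho(B')\,\theta(B)\theta(B')}\;\le\;\sum_{D\subseteq[n]}\Big(\sum_{B\cap B'=D}\theta(B)\theta(B')\Big)^{1/2}\le\;2^{n/2}.$$
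Both steps are Cauchy–Schwarz. The first uses $\sum_{B\cap B'=D}\rho(B)\rho(B')\le\bar\rho(D)^2$. The second uses that the $2^n$ inner sums add up to one. ∎

## 4. Incompatibility with small leakage

In both examples below, a channel reveals information attached to a random location in a graph. To keep the leakage small, a scheme would have to choose the locations of different coalitions consistently. The graph is built to prevent this.

### Uniform leakage

Let $Q$ be the cube graph on the subsets of $[n]$, and let $F$ be the free group on its edges. A homomorphism $\gamma$ from $F$ onto a group $G$ defines a *cover* of $Q$. Its vertices are the pairs $(A,g)$ with $g\in G$, and $A$ is called the *type* of the vertex. For each edge $e=\{A,B\}$ with $A\subset B$, the vertex $(B,g)$ is joined to $(A,g\gamma(e))$.

Two vertices are *connected within* a family $\mathcal L$ of sets if they are joined by a path with all types in $\mathcal L$. A *$k$-cell* is a connected component of the subgraph on the types of size at least $k$.

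**Definition 4.** A *cluster* is a nonempty family of vertices $(v_A)_{A\in\mathcal C}$, with $v_A$ of type $A$, such that any two $v_A,v_{A'}$ are connected within $2^{A\cup A'}$. Its *spread* is the sum, over all $k$, of the number of $k$-cells that contain some $v_A$ with $|A|=k$.

**Lemma 3.** *There is a finite cover $K$ of $Q$ in which every cluster, of spread $b$ say, satisfies $|\mathcal C|\le b+\min_{A\in\mathcal C}|A|$.*

The proof is in the appendix.

**Proposition 3.** *Let $W\subseteq[n]$ be nonempty, and put $a=\max W$ and $w=|W|$. Then*
$$\lambda_n\ge\frac1{a+w}\sum_{k\in W}\binom nk.$$

The choice $W=\{k:|k-n/2|\le n^{2/3}\}$ gives $\lambda_n\ge(2-o(1))\,2^n/n$.

*Proof.* Take $m\ge2$ disjoint copies of $K$. The secret $S=(L,T)$ has two parts:

- $L$ labels the vertices of each type bijectively by $1,\dots,m|G|$.
- $T$ consists of $a$ bits for each copy of $K$, and one bit for each $k$-cell of each copy, for every $k\in W$.

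We use the uniform prior. For a vertex $v$ of type $B$, let $T(v)$ list the bits of its copy and the bits of the $k$-cells that contain it, for $k\in W$ with $k\le|B|$. Let $\Pi_B$ be the subgraph on the types in $2^B$, where each vertex is named only by its type and its label. Thus $\Pi_B$ is a function of $L$.

For $B\ne\emptyset$, the channel $\kappa_B$ picks a uniformly random vertex $v$ of type $B$, with label $r_B$, and outputs
$$Y_B=(\Pi_B,\;r_B,\;T(v)).$$
The neighbour $v'$ of $v$ of type $B\setminus\{i\}$ is again uniform. Its label can be read from $\Pi_B$ and $r_B$, and $T(v')$ is a sublist of $T(v)$. So this is a knowledge structure.

Suppose that it has a scheme with uniform leakage at most $\lambda$, and pass to the coupling from Lemma 1. The label $r_B$ is independent of $S$, and $T(v)$ has at most $a+w$ bits. So by (1), for each function $U$ of $S$ that determines $\Pi_B$,
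$$I(S;Y_{\subseteq B}\mid U)\le\lambda(a+w).\tag{3}$$
Let $v_A$ be the vertex of type $A$ with label $r_A$.

*Step 1: with high probability, the chosen vertices in each copy form a cluster.* Fix nonempty $A,A'$ and put $B=A\cup A'$. Let $E$ be the event that $v_A$ and $v_{A'}$ lie in the same copy but are not connected within $2^B$.

Let $P$ be the law of $(L,r_A,r_{A'})$. Let $P'$ be the law obtained by making $(r_A,r_{A'})$ conditionally independent of $L$ given $\Pi_B$. We claim that $P'(E)\le1/m$.

For each component $D$ of the subgraph of $K$ on the types in $2^B$, permute the $m$ copies of $D$, together with their labels, uniformly and independently. This preserves both $\Pi_B$ and the law of $L$. Now consider two fixed labelled vertices in different components of $\Pi_B$. If these components are copies of the same $D$, then the vertices lie in different copies of $K$. Otherwise, after the permutation they lie in the same copy with probability $1/m$. This proves the claim.

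By data processing for relative entropy, and by (3) with $U=\Pi_B$,
$$P(E)\log m-1\le D(P\|P')=I(L;r_A,r_{A'}\mid\Pi_B)\le\lambda(a+w).$$
So the probability that $E$ occurs for some pair $A,A'$ is at most
$$\varepsilon_m=\frac{4^n(\lambda(a+w)+1)}{\log m}.$$

*Step 2: clusters reveal many bits.* Suppose that none of these events occurs, and group the vertices $v_A$ with $|A|\in W$ by copy. Each nonempty group is a cluster, with index family $\mathcal C$ and spread $b$, say. Its outputs reveal the $a$ bits of the copy and at least $b$ distinct cell bits. By Lemma 3, $a+b\ge|\mathcal C|$. Summing over the copies, at least $\sum_{k\in W}\binom nk$ distinct bits of $T$ are revealed.

Given $L$, the string $T$ is uniform. The positions and values of the revealed bits are determined by $L$ and $Y_{\subseteq[n]}$. Hence $I(S;Y_{\subseteq[n]}\mid L)$ is at least the expected number of revealed bits. By (3) with $B=[n]$ and $U=L$,
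$$\lambda(a+w)\ge(1-\varepsilon_m)\sum_{k\in W}\binom nk.$$
For any $\lambda>\lambda_n$ this holds for every $m$. Let $m\to\infty$. ∎

### Leakage for a fixed prior

The previous proof changes the prior by conditioning. The next example uses the uniform prior only.

**Proposition 4.** *Let $n\ge4$, let $N=\binom{\lfloor n/2\rfloor}{\lfloor n/4\rfloor}$, and let $q$ be an odd prime. There are a knowledge structure with a uniform secret and $2N$ coalitions $B$ with $I(S;Y_B)\le2\log q$, such that in every scheme the average of $I(S;X_B)$ over these coalitions is at least $\frac N2(\log q-1)$.*

Letting $q\to\infty$ gives $\mu_n\ge N/4$.

*Proof.* Define a bipartite graph with *row vertices* $(\mathrm{row},i,g)$ and *column vertices* $(\mathrm{col},j,g)$, where $i,j\in[N]$ and $g\in\mathbb F_2^{N\times N}$. An edge of *type* $(i,j)$ joins $(\mathrm{row},i,g)$ to $(\mathrm{col},j,g+e_{ij})$, where $e_{ij}$ is the unit vector. Every cycle uses each type an even number of times. So edges of pairwise distinct types form a forest.

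Let $V$ be the vertex set, and let the secret be a uniform vector $s\in\mathbb F_q^V$. Each of the following channels draws a uniform $r\in\mathbb F_q^V$.

- The *edge channel* $(i,j)$ picks a uniform edge $xy$ of type $(i,j)$ and outputs $(xy,\;r,\;\langle r,s\rangle+s_xs_y)$.
- The *row channel* $i$ picks a uniform vertex $x$ of row $i$ and outputs $(x,\;r,\;s_x,\;\langle r,s\rangle)$. *Column channels* are defined in the same way.

A row or column channel carries at most $2\log q$ bits about $s$. The edge channel $(i,j)$ is a garbling of row channel $i$. Indeed, let $y$ be the neighbour of $x$ in column $j$, and let $r'$ arise from $r$ by subtracting $s_x$ in coordinate $y$. Then $r'$ is uniform given $s$ and $x$, and
$$\langle r',s\rangle+s_xs_y=\langle r,s\rangle.$$
By symmetry, the edge channel is also a garbling of column channel $j$.

Partition $[n]$ into sets $J,J'$ of size at least $\lfloor n/2\rfloor$. Choose distinct $C_1,\dots,C_N\subseteq J$ and distinct $C'_1,\dots,C'_N\subseteq J'$, all of size $\lfloor n/4\rfloor$. For a coalition $A$, the pairs $(i,j)$ with $C_i\cup C'_j\subseteq A$ form a rectangle. Let $\kappa_A$ be

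- constant, if the rectangle is empty;
- the corresponding edge channel, if it is a single pair;
- the corresponding row or column channel, if it has at least two pairs and lies in one row or column;
- the identity, otherwise.

This is a knowledge structure. The $2N$ coalitions in the statement are $C_i\cup J'$ and $J\cup C'_j$. They are assigned the row and column channels.

In any coupling, the outputs of the coalitions $C_i\cup C'_j$ name $N^2$ edges of distinct types. These form a forest, so they have more than $N^2$ endpoints. For a row or column, let $p$ be the number of these endpoints that lie in it. Then $\mathbb E\,p$, averaged over the $2N$ rows and columns, exceeds $N/2$.

Let $Z$ consist of the $N$ edge outputs in row $i$. By Lemma 1, $Z$ is a garbling of $X_{C_i\cup J'}$. The same holds for columns, so it remains to show that
$$I(S;Z)\ge(\log q-1)\,\mathbb E\,p.\tag{4}$$

Fix a value of $Z$, and choose $p$ of its edges $x_ly_l$ with distinct row endpoints. Their column endpoints are distinct as well, since they lie in different columns. The secret satisfies $p$ known equations
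$$s_{x_l}s_{y_l}+\langle r_l,s\rangle=t_l,\qquad l=1,\dots,p.$$
Let $\chi$ be a nontrivial additive character of $\mathbb F_q$. For $\beta\ne0$ and any $\beta',\beta''$, the average of $\chi(\beta\xi\eta+\beta'\xi+\beta''\eta)$ over $\xi,\eta\in\mathbb F_q$ has modulus $1/q$. The chosen edges are disjoint, so the character averages below factor over them. Hence the fraction of vectors $s$ that satisfy the equations is
$$q^{-p}\sum_{\beta\in\mathbb F_q^p}\mathbb E_s\,\chi\Big(\sum_l\beta_l\big(s_{x_l}s_{y_l}+\langle r_l,s\rangle-t_l\big)\Big)\le q^{-p}\sum_{\beta\in\mathbb F_q^p}q^{-|\operatorname{supp}\beta|}\le(2/q)^p.$$
So the entropy of $S$ given this value of $Z$ is at most $H(S)-p(\log q-1)$. Averaging proves (4). ∎

**Remark 1.** Block coding does not help in Proposition 4. Take $t$ independent secrets and the $t$-fold product of every channel. A coupling of the products induces a coupling in each coordinate, and independence of the secrets gives $I(S^t;Z^t)\ge\sum_lI(S_l;Z_l)$. Thus both bounds in the proposition are multiplied by $t$.

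## 5. Discussion

The construction in [2] prescribes who knows what without any loss, and by Example 1 it extends to all deterministic knowledge. Theorem 1 shows that for general noisy knowledge even an approximate version fails. Whichever scheme is used, some coalition may have to receive exponentially more information than it was assigned.

This obstruction cannot be seen in the numbers $I(S;Y_A)$. For every knowledge structure and prior, the nonempty families $\{A:I(S;Y_A)\ge t\}$ with $t>0$ form a finite chain of access structures. Combining perfect schemes for them, with entropies equal to the gaps between successive values, reproduces all these numbers with a different secret. So a knowledge structure can have the same mutual informations as a combination of perfect schemes and still be exponentially far from every actual system.

Rauh [2] suggested that the partial information lattice misses dependencies of higher order. The examples here exhibit another such dependency. Each comparison between two nested coalitions can be realized on its own, but the comparisons cannot all be realized together.

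Two questions remain. One is the factor $O(\sqrt n)$ in Theorem 1(b). The other concerns the size of the secret. Both lower bounds use large alphabets, and they do not determine the optimal leakage when the alphabet is fixed and $n$ grows.

## Appendix A. Finite covers of the cube

We prove Lemma 3 first for an infinite cover and then transfer it to a finite one. The counting argument is the one familiar from clique trees of chordal graphs. The use of finite covers that imitate trees follows ideas in finite model theory [9, 11]. The transfer rests on the following result [9, Section 3], in the formulation of [12, Section 3.1].

**Theorem 2 (Herwig–Lascar).** *Let $F$ be a finitely generated free group. Consider a finite system of equations $x\Lambda=x'f\Lambda$ in unknowns $x,x',\ldots\in F$, where the element $f\in F$ and the finitely generated subgroup $\Lambda\le F$ may vary from equation to equation. If the system has no solution, then there is a normal subgroup $M$ of finite index such that it still has no solution when every $\Lambda$ is replaced by $M\Lambda$.*

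Equations $xf\Lambda=x'f'\Lambda$ are covered as well: introduce a new unknown for $xf$, using the trivial subgroup. The conclusion implies that the image of the system has no solution in $F/M$.

*Proof of Lemma 3.* A walk in $Q$ spells a word in $F$, where an edge $e$ contributes $e$ when traversed downwards and $e^{-1}$ when traversed upwards.

First let $G=F$ and $\gamma=\mathrm{id}$. This cover is a forest, since a cycle would spell a nonempty reduced word equal to the identity. A cluster lies in one tree. Root this tree at $v_R$, for any $R\in\mathcal C$.

Say that $A\in\mathcal C$ has *index* $i$ if $v_A$ has a parent of type $A\cup\{i\}$, with $i\notin A$. If $A$ has no index, then $v_A$ is the vertex of its $|A|$-cell that is closest to the root. So sets of equal size without an index lie in different cells, and at most $b$ sets have no index.

Suppose that $A$ has index $i$. The unique path from $v_A$ to $v_R$ passes through the parent of $v_A$ and stays within $2^{A\cup R}$. Hence $i\in R$. If another set $A'$ also had index $i$, then the path from $v_A$ to $v_{A'}$ would pass through the parent of at least one of them. This would give $i\in A\cup A'$, which is false. So at most $|R|$ sets have an index, and $|\mathcal C|\le b+|R|$.

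For the transfer, let $\mathcal L$ be one of the families $2^B$ or $\{A:|A|\ge k\}$, with $k\le n$. It induces a connected subgraph of $Q$. Fix a base point in $\mathcal L$, and let $f_A$ be the word of a walk within $\mathcal L$ from the base point to $A$. The words of closed walks at the base point within $\mathcal L$ form a finitely generated subgroup $\Lambda$. The words of walks from $A$ to $A'$ within $\mathcal L$ are exactly the elements of $f_A^{-1}\Lambda f_{A'}$. Thus, in any cover, $(A,g)$ and $(A',g')$ are connected within $\mathcal L$ if and only if
$$g\,\gamma(f_A^{-1})\,\gamma(\Lambda)=g'\,\gamma(f_{A'}^{-1})\,\gamma(\Lambda).$$

A *pattern* consists of a family $\mathcal C$ and a set of requirements of the form "$v_A$ and $v_{A'}$ are connected within $\mathcal L$". There are finitely many patterns, and each is a system of equations as above. Apply Theorem 2 to every pattern that has no solution in $F$, and let $M$ be the intersection of the resulting normal subgroups. Let $K$ be the finite cover given by $F\to F/M$. Then every pattern that occurs in $K$ also occurs in the forest.

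Given a cluster in $K$, take the pattern of all requirements that it satisfies, and realize this pattern in the forest. The result is a cluster with the same family $\mathcal C$. Vertices that shared a $k$-cell still do, so the spread has not increased. The inequality for the forest therefore implies the inequality for $K$. ∎
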